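# The Exponential Price of Censored Feedback in Simultaneous First-price Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Zhou and Weissman showed that a bidder in a repeated first-price auction can attain $\widetilde O(\sqrt T)$ regret when she sees the highest other bid only after losing, or only after winning. We determine how far this extends to a bidder who enters $d$ auctions at once and values bundles. Without censoring, her regret is still $\mathrm{poly}(d)\,\widetilde O(\sqrt T)$. With censoring, it is governed by the $\ell_1$ norm of the Möbius transform of her valuation, viewed as a function of the set of items whose competing bids are disclosed.

We prove an upper bound in terms of this norm for every valuation. We match it, up to $e^{o(d)}$ and logarithmic factors, for all symmetric, coverage and positive hypergraph valuations. The two feedback rules turn out to be incomparable. Perfect complements cost a factor $2^d$ under one rule and a polynomial factor under the other, and for perfect substitutes the roles are exchanged. The worst possible factor is $3^d$. Slightly more than $\log T$ items can already force regret $T^{2/3-o(1)}$. The main lower bound encodes a secret-sharing scheme in the competing bids, and holds even for *iid* private values with a known distribution.

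## 1 Introduction

Display advertising is now sold largely through first-price auctions, and exchanges differ in what they report afterwards. Some announce the winning bid, so a bidder learns the highest other bid (HOB) when she loses. Others tell the winner the minimum bid to win, so she learns it when she wins.

Han, Zhou and Weissman [HZW20] proved that neither restriction matters much for a single item with *iid* HOBs. Under either rule the regret is $\widetilde O(\sqrt T)$ for every sequence of private values, while $\Omega(\sqrt T)$ is necessary even without censoring. The feedback structure alone does not explain this, since they also show that it permits regret $T^{2/3}$. The explanation is their *interval-splitting* estimator, which assembles a winning probability from pieces observed under different bids.

An advertiser often takes part in several auctions at once. Slots that reach the same user may be substitutes, and slots on one page may be complements. Their prices are correlated, because the same competitors bid on all of them. We ask whether censoring remains almost free for such a bidder, and whether the two rules remain equivalent. Both answers are negative, and we identify the exponential rate of the loss.

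### 1.1 Key Challenge

Call an item *exposed* if its HOB is disclosed. Interval splitting adapts to the probability that all items of a set $S$ are exposed. Inclusion–exclusion writes the expected payoff as a combination of these probabilities, with the Möbius coefficients $\mu(S)$ of the valuation as weights. This suggests a regret of $\sum_S|\mu(S)|\sqrt T$.

That bound looks wasteful. It applies the triangle inequality to an alternating sum of exponentially many terms whose total lies in $[0,1]$. The familiar hard instances do not reach it either. If each HOB is zero or one fixed price, there are only $2^d$ relevant bids, and cross learning [BGM+19] gives regret $\mathrm{poly}(d)\,\widetilde O(2^{d/2}\sqrt T)$. A lower bound with base $2$ or $3$ therefore needs many prices per item, arranged so that no estimator benefits from the cancellations. It must also come from an actual auction, where one distribution determines the payoffs of all bids.

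### 1.2 Our Constructions and Results

We show that the inclusion–exclusion bound has the correct exponential rate whenever the sign of $\mu(S)$ depends only on $|S|$. The table gives the resulting coefficient of $\sqrt T$, up to $e^{o(d)}$ and logarithmic factors. The bidder's value for the set $W$ that she wins is $f(W)$ plus her private values for its items.

| Bundle value $f(W)$ | No censoring | Winning bid | Minimum bid to win |
|---|---|---|---|
| Substitutes, $\mathbb 1(W\ne\emptyset)$ | $1$ | $1$ | $2^d$ |
| Complements, $\mathbb 1(W=[d])$ | $1$ | $2^d$ | $1$ |
| Demand for $k<d$ items, $\min\{\lvert W\rvert,k\}/k$ | $1$ | $\binom dk2^k$ | $\binom dk2^{d-k}$ |
| Worst case | $1$ | $3^d$ | $3^d$ |

The lower bound has three ingredients.

- **Private values can steer the bidder.** A known component of the HOB distribution makes the payoff nearly quadratic. Each value vector then leaves just two sensible bids (Section 3.1).
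- **Secret sharing hides large perturbations.** The HOBs in a block of items are shares of a random word. Small sets of shares do not determine the word, so the large coefficients of inclusion–exclusion fall on price vectors where they are hard to detect (Section 3.2).
- **An antichain blocks cross learning.** We combine the blocks so that the sensible bids for one value vector reveal nothing about the decision at any other (Section 3.3).

### 1.3 Related Work

We know of no earlier regret characterization for simultaneous auctions with censored HOBs and bundle values. The single-item model is from [HZW20], and [CCC+24] studies the effect of disclosure for one item of unknown value. The graph-feedback framework of [HZW20] has since been sharpened for adversarial contexts [WHZ24] and for *iid* contexts [HH25]. With $K$ prices per item, our feedback graph has independence number at least $K^{d-1}/d$, so the upper bounds in those papers deteriorate as the grid is refined. Lower bounds for that framework use unstructured rewards and do not apply to auctions.

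For simultaneous auctions, [DS16] proves that no-regret learning is computationally hard. Our lower bounds are statistical. In [FPS18] a factor $2^{d/2}$ appears in an upper bound because the bundle values are unknown, whereas here they are known.

The closest lower bound is that of Simchowitz, Jamieson and Recht [SJR16], for finding the best $k$ of $d$ dependent binary arms from semi-bandit feedback. They plant a parity constraint and show that order $4^{-k}\binom dk\Delta^{-2}$ samples are needed at gap $\Delta$. On the scale of our table this gives at most $(5/4)^{d/2}\approx1.12^d$. We reuse their device in Section 5.2. Related bounds for full-bandit feedback appear in [CHW21].

Our main construction is an ordered version of replicated secret sharing [ISN87]. The connection between secret sharing and indistinguishable distributions is developed in [BIVW16]. Sequences with the order property of Lemma 3(a) are studied in [GL21]. Restricting a tensor product to a level set is an idea from fast matrix multiplication [Str87]. Our upper bound combines interval splitting with the separation of data in [Aue02], a halving step reminiscent of median elimination [EMM06], and a sampled bid grid as in [CCC+24].

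## 2 Problem Formulation and Main Results

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the all-ones vector and $\delta_x$ for a point mass. Inequalities between vectors and the operations $\vee,\wedge$ are coordinatewise. The letters $c,C$ denote positive absolute constants. For a signed measure $\nu$ supported within the support of a distribution $H$, put $\|\nu\|_H^2=\sum_x\nu(x)^2/H(x)$. This norm is multiplicative under tensor products.

### 2.2 Problem Setup

There are $d$ items and a known monotone function $f:2^{[d]}\to[0,1]$. In round $t\in[T]$ the bidder sees private values $v_t\in[0,1]^d$ and bids $b_t\in[0,1]^d$. The HOB vectors $m_t\in[0,1]^d$ are independent of the values and *iid* from an unknown distribution $G$, whose coordinates may be dependent. She wins $W=\{i:b_i\ge m_i\}$ and receives
$$r(v,b;m)=f(W)+\sum_{i\in W}(v_i-b_i).$$
Any two payoffs differ by at most $3d$. The case $d=1$, $f=0$ is the model of [HZW20].

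After each round she observes $W$ and the HOBs of the exposed set $E=E(b,m)$. Under *winning-bid feedback* $E=[d]\setminus W$, and under *minimum-bid-to-win feedback* $E=W$.

With $R(v,b)=\mathbb E\,r(v,b;m)$, the regret is
$$\mathbb E\sum_{t=1}^T\Big(\sup_bR(v_t,b)-R(v_t,b_t)\Big).$$
Let $\mathsf R_T^{\rm adv}$ be its minimax value when $G$ and the value sequence are chosen by an oblivious adversary. Let $\mathsf R_T^{\rm iid}$ be its minimax value over $G$ for *iid* values with a known distribution, maximized over that distribution. Then $\mathsf R_T^{\rm iid}\le\mathsf R_T^{\rm adv}$.

Fix either feedback rule and express the bundle value through the exposed set, as $g(E)=f(W)$. Its Möbius transform is
$$\mu(S)=\sum_{A\subseteq S}(-1)^{|S\setminus A|}g(A),\qquad\text{so that}\qquad g(E)=\sum_{S\subseteq E}\mu(S).$$
The two rules give different transforms of the same $f$. We measure the non-additive part by
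$$\|\mu\|_p=\Big(\sum_{|S|\ge2}|\mu(S)|^p\Big)^{1/p},\qquad\|\mu\|_{\rm sym}=\sum_{s=2}^d\Big|\sum_{|S|=s}\mu(S)\Big|.$$
Call $f$ *sign-regular* if $\|\mu\|_{\rm sym}=\|\mu\|_1$. Symmetric, coverage and positive hypergraph valuations are sign-regular under both rules. Appendix C verifies this and computes the norms in the table.

### 2.3 Main Results

The following results hold under either rule, with the corresponding $\mu$.

**Theorem 1 (Lower bound).** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, for all $d\ge3$, all $f$ and all $T\ge C_\varepsilon^d$,*
$$\mathsf R_T^{\rm iid}\ge C_\varepsilon^{-1}e^{-\varepsilon d}\,\|\mu\|_{\rm sym}\sqrt T.$$

**Theorem 2 (Upper bound).** *For all $d\ge1$, all $f$ and all $T\ge2$,*
$$\mathsf R_T^{\rm adv}\le Cd^{3/2}\big(d+\|\mu\|_1\big)\sqrt T\log^2T.$$

Theorem 1 applies at horizons for which $\log T=O(d)$, so the logarithms in Theorem 2 do not obscure the dependence on $d$.

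**Corollary 1.** *Let $d\to\infty$ with $\log T/d\to\infty$ and $\log\log T=o(d)$. For sign-regular valuations with $\|\mu\|_1\ge1$, both minimax regrets equal $e^{\pm o(d)}\|\mu\|_1\sqrt T$.*

In comparison, the regret without censoring is $O(d^2\sqrt{T\log T})$ for every $f$ (Remark 1).

### 2.4 Organization

Sections 3 and 4 prove Theorems 1 and 2. Section 5 gives lower bounds for valuations with arbitrary signs and for short horizons. The appendices contain the proofs of supporting lemmas.

## 3 Lower Bounds with Stochastic Private Values

We first reduce the problem to a construction of signed measures, which we then carry out on one block of items and on a product of blocks. Throughout, $d\ge3$.

### 3.1 From Hidden Perturbations to Auctions

Let $\mathcal X=\{0,\dots,N\}^d$. For a point $x\in\mathcal X$ and a threshold $z\in\mathcal X$, put $E_z(x)=\{i:x_i>z_i\}$. A signed measure $\nu$ on $\mathcal X$ is *invisible at $z$* if its image under $x\mapsto x\vee z$ is zero. It is then invisible at every $z'\ge z$. Its *effect at $z$* is
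$$\nu[z]=\sum_x\nu(x)\,g(E_z(x)).$$
Since $x\vee z$ determines $E_z(x)$, an invisible measure has zero effect.

**Definition 1.** A *hidden family* of size $B$ and amplitude $\Lambda\ge1$ consists of a distribution $H$ on $\mathcal X$ and pairs $(\nu_j,z^j)_{j\in[B]}$ such that:

1. $|\nu_j|\le\Lambda H$, $\|\nu_j\|_H\le1$, and all one-dimensional marginals of $\nu_j$ vanish;
2. $\nu_j$ is invisible at $z^k$ for all $k\ne j$, and at $(z^j+\mathbf 1)\wedge N\mathbf 1$.

Its *strength* is $D=\big(\sum_j\nu_j[z^j]^2\big)^{1/2}$.

**Lemma 1.** *If such a family exists and $T\ge\Lambda^2B^3$, then*
$$\mathsf R_T^{\rm iid}\ge\frac{D\sqrt T}{1100\,d^4(N+1)^2}.$$

The proof uses the following lemma, proved in Appendix B.1, to steer the bidder.

**Lemma 2.** *Let $n\ge1$ and $\eta=1/(24d^3n^2)$. There exist a price grid with increasing levels $0,\dots,n$ for each item, level $0$ being price zero, and a distribution $Q$ on this grid, with the following property. Let $H$ be a distribution on the grid, and take two grid bids that differ by one level in one item. Then there is $v\in[0,1]^d$ such that:*

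*(a) the two bids have equal expected payoff under $(1-\eta)Q+\eta H$;*

*(b) for every distribution $H'$, each other grid bid has instantaneous regret at least $\eta$ under $(1-\eta)Q+\eta H'$.*

*Proof of Lemma 1.* Put $\Delta_j=|\nu_j[z^j]|$ and discard the indices with $\Delta_j=0$. By Cauchy–Schwarz, $\Delta_j\le\sum_x|\nu_j(x)|\le1$, so $D\le\sqrt B$.

*The auction.* Apply Lemma 2 with $n=N+1$. Under winning-bid feedback, identify a point $x$ with the HOB levels $x$, and a threshold $z$ with the bid levels $z$. Under the other rule, use HOB levels $(N+1)\mathbf 1-x$ and bid levels $N\mathbf 1-z$. In both cases the exposed set is $E_z(x)$, and the feedback is a function of $x\vee z$.

All HOBs will lie on the grid. Rounding a bid down to the grid preserves the allocation and the feedback and does not raise the payment. We may therefore assume that the policy uses grid bids.

Walk from $z^j$ to $(z^j+\mathbf 1)\wedge N\mathbf 1$ in at most $d$ unit steps. The absolute effect of $\nu_j$ starts at $\Delta_j$ and ends at zero. Hence there are adjacent thresholds $y^{j,+},y^{j,-}\ge z^j$ with
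$$\nu_j[y^{j,+}]-\nu_j[y^{j,-}]\ge\Delta_j/d.$$
Let $v^j$ be the value vector that Lemma 2 assigns to this pair and $H$. Define
$$p_j=\frac1{2B}+\frac{\Delta_j^2}{2D^2},\qquad\epsilon_j=\frac1{8\sqrt{Tp_j}}.$$
In each round we draw $j_t\sim p$ independently, set $v_t=v^{j_t}$, and also reveal $j_t$.

For $\sigma\in\{\pm1\}^B$, let
$$G_\sigma=(1-\eta)Q+\eta\Big(H+\sum_j\sigma_j\epsilon_j\nu_j\Big).$$
Each $\nu_j$ has total mass zero, and $\Lambda\sum_j\epsilon_j\le\Lambda B\sqrt{2B/T}/8<1/2$. So $G_\sigma$ is a distribution and $G_\sigma\ge\eta H/2$.

*The cost of a wrong bid.* Consider a round with index $j$. The perturbations do not change the additive part of the expected payoff, because their marginals vanish. Every $\nu_k$ with $k\ne j$ is invisible at $y^{j,\pm}$. By Lemma 2(a),
$$R(v^j,y^{j,+})-R(v^j,y^{j,-})=\eta\sigma_j\epsilon_j\big(\nu_j[y^{j,+}]-\nu_j[y^{j,-}]\big).$$
Call the round *stray* if the bid is neither $y^{j,+}$ nor $y^{j,-}$. A stray round costs at least $\eta$ by Lemma 2(b). Thus every bid other than $y^{j,\sigma_j}$ costs at least $\eta\epsilon_j\Delta_j/d$.

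*The available information.* Let $R^\star$ be the largest regret of the policy over $\sigma$. If $R^\star\ge\eta T/(2B)$ we are done, because $T\ge B^3$ gives $T/B\ge\sqrt{BT}\ge D\sqrt T$. Otherwise, under every $\sigma$, the expected number of stray rounds is at most $T/(2B)\le Tp_j$.

Let $\sigma'$ be $\sigma$ with sign $j$ reversed. In a non-stray round with $j_t\ne j$, the feedback has the same conditional law under $G_\sigma$ and $G_{\sigma'}$. In any other round, the conditional KL divergence is at most
$$\chi^2(G_\sigma\|G_{\sigma'})\le\sum_x\frac{(2\eta\epsilon_j\nu_j(x))^2}{\eta H(x)/2}\le8\epsilon_j^2.$$
By the chain rule, the two laws of the history have KL divergence at most $2Tp_j\cdot8\epsilon_j^2=1/4$. By Pinsker's inequality their total variation distance is below $1/2$.

The index $j_t$ is independent of the past. So for uniform $\sigma$, and given $j_t=j$, the bid differs from $y^{j,\sigma_j}$ with probability at least $1/4$. Therefore
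$$R^\star\ge\sum_j\frac{Tp_j}4\cdot\frac{\eta\epsilon_j\Delta_j}d=\frac{\eta\sqrt T}{32d}\sum_j\sqrt{p_j}\,\Delta_j\ge\frac{\eta D\sqrt T}{32\sqrt2\,d}.$$
Substituting $\eta$ proves the lemma. ∎

### 3.2 Secret Sharing on One Block

For a point $x$ with positive coordinates, let $x^A$ be its truncation to $A$, obtained by setting all other coordinates to zero. Define
$$\partial_S^x=\bigotimes_{i\in S}(\delta_{x_i}-\delta_0)\otimes\bigotimes_{i\notin S}\delta_0=\sum_{A\subseteq S}(-1)^{|S\setminus A|}\delta_{x^A}.$$
These measures sum over $S$ to $\delta_x$, and their one-dimensional marginals vanish when $|S|\ge2$. Moreover,
$$\partial_S^x\text{ is invisible at }z\text{ if }S\not\subseteq E_z(x),\qquad\partial_S^x[z]=\mu(S)\text{ if }S\subseteq E_z(x).\tag{1}$$
In the first case, some factor $\delta_{x_i}-\delta_0$ has both atoms mapped to $z_i$. In the second case, $E_z(x^A)=A$ for all $A\subseteq S$.

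A sum of many $\partial_S^x$ can thus have a large effect. The next lemma makes such a sum about as hard to detect as a single atom.

**Lemma 3.** *Let $I$ be a set of at most $\ell$ items and $0\le k\le|I|$. Put $K=18^\ell$ and $N=K^{2^\ell}$. There exist a totally ordered set $\Omega$ with $|\Omega|\le N$, points $x(\omega)\in[N]^I$ for $\omega\in\Omega$, and a distribution $H$ on $\{0,\dots,N\}^I$, such that:*

*(a) if $\omega<\omega'$, then $x_i(\omega)\ge x_i(\omega')$ for fewer than $k$ items $i$;*

*(b) the measure $\psi_\omega=\sum_{S\subseteq I,\,|S|\ge k}\partial_S^{x(\omega)}$ satisfies $\|\psi_\omega\|_H^2\le4|\Omega|$ and $|\psi_\omega|\le2|\Omega|H$.*

*Proof.* List the sets $A\subseteq I$ with $|A|<k$ in any order. Let $\Omega$ consist of all words with one digit $\omega_A\in[K]$ for each listed set, ordered lexicographically. If $k=0$, it consists of the empty word. The *share* of item $i$ is the subword $(\omega_A)_{A\not\ni i}$. Let $x_i(\omega)\ge1$ be the lexicographic rank of this share among words of its length.

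Suppose $\omega<\omega'$ first differ at digit $A$. For each $i\notin A$, the two shares of $i$ also first differ at $A$, so $x_i(\omega)<x_i(\omega')$. Since $|A|<k$, this proves (a).

To sample from $H$, draw $\omega$ uniformly. With probability $1/2$ output $x(\omega)$, and otherwise output $x(\omega)^A$ for a uniformly random $A\subseteq I$. Fix $x=x(\omega)$. When $|A|<k$, no item of $A$ holds the digit $\omega_A$, so at least $K$ words have the same truncation $x^A$. Hence
$$H(x)\ge\frac1{2|\Omega|},\qquad H(x^A)\ge\frac K{2^{\ell+1}|\Omega|}\quad\text{for }|A|<k.$$
On the other hand,
$$\psi_\omega=\delta_x-\sum_{|S|<k}\partial_S^x=\delta_x+\sum_{|A|<k}c_A\delta_{x^A},\qquad\sum_A|c_A|\le\sum_{S\subseteq I}2^{|S|}\le3^\ell.$$
The atoms in this expression are distinct. Therefore
$$\|\psi_\omega\|_H^2\le2|\Omega|+9^\ell\cdot\frac{2^{\ell+1}|\Omega|}K=4|\Omega|.$$
The same estimates give $|\psi_\omega|\le2|\Omega|H$. ∎

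### 3.3 Combining the Blocks

One block containing all items would need too many prices. Also, Lemma 3(a) hides a perturbation only from later words. A product of small blocks resolves both problems.

*Proof of Theorem 1.* Choose $\ell$ with $\log(4\ell+4)/\ell\le\varepsilon/2$, and let $N$ be as in Lemma 3. Both depend only on $\varepsilon$. Partition $[d]$ into $q=\lceil d/\ell\rceil$ blocks $I_1,\dots,I_q$ of size at most $\ell$.

*Choosing the block parameters.* For $k=(k_1,\dots,k_q)$, let
$$U_k=\{S:|S\cap I_a|\ge k_a\text{ for all }a\},\qquad\mu(U_k)=\sum_{S\in U_k}\mu(S).$$
The sum of $\mu(S)$ over the sets with $|S\cap I_a|=k_a$ for all $a$ equals
$$\sum_{e\in\{0,1\}^q}(-1)^{e_1+\dots+e_q}\mu(U_{k+e}).$$
There are at most $(\ell+1)^q$ vectors with $0\le k_a\le|I_a|$. By the triangle inequality, one of them satisfies $\sum_ak_a\ge2$ and
$$|\mu(U_k)|\ge(2\ell+2)^{-q}\|\mu\|_{\rm sym}.\tag{2}$$

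*The product.* Apply Lemma 3 to each $(I_a,k_a)$, obtaining $\Omega_a$ and $H_a$. Put $H=\bigotimes_aH_a$ and $M=\prod_a|\Omega_a|\le N^q$. For $\omega\in\prod_a\Omega_a$, let $x(\omega)$ concatenate the points of the blocks, and define
$$z^\omega=x(\omega)-\mathbf 1,\qquad\nu_\omega=\frac1{2^q\sqrt M}\bigotimes_a\psi_{\omega_a}=\frac1{2^q\sqrt M}\sum_{S\in U_k}\partial_S^{x(\omega)}.$$
Lemma 3(b) gives $\|\nu_\omega\|_H\le1$ and $|\nu_\omega|\le\sqrt M\,H$. Every set in $U_k$ has at least two elements, so the marginals vanish. By (1), $\nu_\omega$ is invisible at $z^\omega+\mathbf 1$, and
$$\nu_\omega[z^\omega]=\frac{\mu(U_k)}{2^q\sqrt M}.$$

*The antichain.* Group the tuples $\omega$ by the sum of the ranks of $\omega_a$ in $\Omega_a$. There are at most $qN$ groups. Keep a largest one, of size $B\ge M/(qN)$.

For distinct $\omega,\omega'$ in this group, some block has $\omega_a<\omega_a'$. By Lemma 3(a), the set
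$$E_{z^{\omega'}}(x(\omega))=\{i:x_i(\omega)\ge x_i(\omega')\}$$
has fewer than $k_a$ elements in $I_a$. It thus contains no member of $U_k$, and (1) shows that $\nu_\omega$ is invisible at $z^{\omega'}$.

We have a hidden family with $\Lambda^2B^3\le M^4\le N^{4d}$ and $D\ge2^{-q}|\mu(U_k)|/\sqrt{qN}$. For $T\ge N^{4d}$, Lemma 1 and (2) give
$$\mathsf R_T^{\rm iid}\ge\frac{\|\mu\|_{\rm sym}\sqrt T}{1100\,d^{9/2}(N+1)^{5/2}(4\ell+4)^q}.$$
Since $(4\ell+4)^q\le(4\ell+4)e^{\varepsilon d/2}$, the denominator is at most $C_\varepsilon e^{\varepsilon d}$. ∎

## 4 A Matching Upper Bound with Adversarial Private Values

### 4.1 Main Idea: Splitting Orthants

Let $\chi_S(b,m)=\mathbb 1(S\subseteq E(b,m))$, which depends on $m$ only through its coordinates in $S$. The payoff can be written as
$$r(v,b;m)=\sum_Sc_S(v,b)\chi_S(b,m)$$
with known coefficients. Here $c_S=\mu(S)$ for $|S|\ge2$, and $|c_S|\le2$ for singletons. Set $a_S=|\mu(S)|$ in the first case and $a_S=2$ in the second, and put
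$$\Gamma=\sum_{S\ne\emptyset}a_S=2d+\|\mu\|_1.$$

Let $b^\circ=0$ under winning-bid feedback and $b^\circ=\mathbf 1$ under the other rule. This bid reveals $m$ completely, and $\chi_S(b,m)\le\chi_S(b^\circ,m)$ for all $b$. Given a set $\Phi$ of rounds that includes $n$ bids of $b^\circ$, define, with $0/0=0$,
$$n_S(m)=\sum_{s\in\Phi}\chi_S(b_s,m),\qquad Y_s=\frac{\chi_S(b,m_s)\chi_S(b_s,m_s)}{n_S(m_s)},$$
$$\widehat p_S(b)=\sum_{s\in\Phi}Y_s,\qquad\widehat V_S(b)=\sum_{s\in\Phi}Y_s^2.$$
The bidder can compute $Y_s$, because it vanishes unless all of $S$ was exposed in round $s$.

**Lemma 4.** *Suppose the bids in $\Phi$ are fixed and its HOBs are iid from $G$. Then*
$$\mathbb E\widehat V_S(b)=V_S(b):=\int\frac{\chi_S(b,m)}{n_S(m)}\,dG(m).$$
*For every $\iota>0$, with probability at least $1-3e^{-\iota}$,*
$$\big|\widehat p_S(b)-\mathbb E\chi_S(b,m)\big|\le2\sqrt{\iota\widehat V_S(b)}+3\iota/n.$$

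Accordingly, the *interval* for $R(v,b)$ computed from $\Phi$ has center $c_\emptyset+\sum_{S\ne\emptyset}c_S\widehat p_S(b)$ and radius
$$w(b)=\sum_{S\ne\emptyset}a_S\Big(2\sqrt{\iota\widehat V_S(b)}+3\iota/n\Big).$$

We also need a finite set of bids. A uniform grid is unsuitable, since with correlated substitutes a tiny increase in a bid can buy an unwanted item.

**Lemma 5.** *Given $n$ iid HOB vectors, let $\mathcal B=\prod_i\{0,m_{1,i},\dots,m_{n,i}\}$. For every fixed $v$,*
$$\sup_bR(v,b)-\mathbb E\max_{b\in\mathcal B}R(v,b)\le3d^2/(n+1).$$

**Remark 1.** Maximize the empirical payoff over $\mathcal B$ using $n$ further uncensored samples. Lemma 5, Hoeffding's inequality and a union bound give expected instantaneous regret $O(d^2\sqrt{\log(n+1)/n})$. Without censoring, this yields regret $O(d^2\sqrt{T\log T})$. With censoring, bidding $b^\circ$ for the first $2\lceil T^{2/3}\rceil$ rounds yields $O(d^2T^{2/3}\sqrt{\log T})$.

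### 4.2 A Staged Elimination Policy

The policy of [HZW20] estimates variances from a held-out sample, with an additive allowance for each grid cell. In $d$ dimensions there are too many cells for this. We instead assign rounds to stages at random and let the bids of a stage depend only on earlier stages. Each stage can then estimate its own variances. It settles the half of its candidate bids that have the narrowest intervals and passes on the rest.

The parameters are
$$n=\lceil\sqrt T\rceil,\qquad L=\lceil\log_2T\rceil,\qquad J=\lceil d\log_2(n+1)\rceil+1,$$
$$\rho_\ell=\frac{2^{\ell-1}}{2^L-1},\qquad\iota=\log\big(3T^2LJ\,2^d(n+1)^d\big).$$
Both $J$ and $\iota$ are $O(d\log T)$. The *stages* are the pairs $(\ell,j)\in[L]\times[J]$, ordered lexicographically. Ties are broken by a fixed rule.

> **Algorithm 1.** Bid $b^\circ$ in the first $T_0=(LJ+1)n$ rounds, stopping if the horizon ends. Use $n$ of these rounds to form $\mathcal B$, and give $n$ of the others to each stage. In each later round $t$, set $\mathcal B_t^1=\mathcal B$ and do the following for $\ell=1,\dots,L$.
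>
> 1. Set $\mathcal C_t^{\ell,1}=\mathcal B_t^\ell$. For $j=1,\dots,J$, compute intervals for the bids in $\mathcal C_t^{\ell,j}$ from the past rounds of stage $(\ell,j)$. Let $\mathcal C_t^{\ell,j+1}$ consist of the $\lceil|\mathcal C_t^{\ell,j}|/2\rceil$ bids with the largest radii $w_t^{\ell,j}(b)$.
> 2. Assign to each $b\in\mathcal B_t^\ell$ its interval from the last $j\le J$ with $b\in\mathcal C_t^{\ell,j}$.
> 3. Let $\mathcal B_t^{\ell+1}$ consist of the bids in $\mathcal B_t^\ell$ whose upper endpoint is at least the largest lower endpoint.
>
> Then, using fresh randomness, assign round $t$ to stage $(\ell,j)$ with probability $\rho_\ell/J$, and bid a uniformly random element of $\mathcal C_t^{\ell,j}$.

### 4.3 Analysis of the Policy

*Proof of Theorem 2.* Fix the value sequence. Sums over $t$ below range over $T_0<t\le T$.

*Validity of the intervals.* Fix a stage $(\ell,j)$. Condition on all stage assignments, all random seeds, the HOBs used to form $\mathcal B$, and the HOBs of all earlier stages. By induction over stages, this determines every set $\mathcal C_t^{\ell,j}$ and every bid of stage $(\ell,j)$. The HOBs of that stage remain *iid*, because the assignments are independent of the HOBs. So Lemma 4 applies conditionally.

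By a union bound, all intervals are valid with probability at least $1-1/T$. On this event the best bid in $\mathcal B$ is never eliminated. Each bid in $\mathcal B_t^{\ell+1}$ is then within $4\bar w_t^\ell$ of it in payoff, where $\bar w_t^\ell$ is the largest radius assigned in step 2.

*The average radius.* Consider the rounds $t>T_0$ of stage $(\ell,j)$, and write $n_{t,S}$ and $V_{t,S}$ for the quantities formed from its rounds before $t$. For fixed $m$, each round with $\chi_S(b_t,m)=1$ raises the count by one, starting from $n\ge2$. Hence
$$\sum_{t\text{ in stage }(\ell,j)}V_{t,S}(b_t)\le\sum_{i=n}^T\frac1i\le\log T.$$
Given the past, round $t$ joins this stage with probability $\rho_\ell/J$, and its bid is then uniform on $\mathcal C_t^{\ell,j}$. Together with the identity in Lemma 4, this gives
$$\mathbb E\sum_t\operatorname*{avg}_{b\in\mathcal C_t^{\ell,j}}\widehat V_{t,S}(b)=\mathbb E\sum_t\operatorname*{avg}_{b\in\mathcal C_t^{\ell,j}}V_{t,S}(b)\le\frac{J\log T}{\rho_\ell}.$$
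By Cauchy–Schwarz, $w(b)^2\le\Gamma\sum_{S\ne\emptyset}a_S\big(8\iota\widehat V_S(b)+18\iota^2/n^2\big)$. Therefore
$$\mathbb E\sum_t\operatorname*{avg}_{b\in\mathcal C_t^{\ell,j}}w_t^{\ell,j}(b)^2\le\Gamma^2\Big(\frac{8\iota J\log T}{\rho_\ell}+18\iota^2\Big).\tag{3}$$

*The largest radius.* A bid settled at $j<J$ has radius no larger than those of at least half of $\mathcal C_t^{\ell,j}$. Its squared radius is thus at most twice the average. The set $\mathcal C_t^{\ell,J}$ is a singleton, since $|\mathcal B|\le2^{J-1}$. It follows that
$$(\bar w_t^\ell)^2\le2\sum_{j=1}^J\operatorname*{avg}_{b\in\mathcal C_t^{\ell,j}}w_t^{\ell,j}(b)^2.$$
Combining this with (3) and Cauchy–Schwarz gives
$$\mathbb E\sum_t\bar w_t^\ell\le C\Gamma d^{3/2}\log^2T\sqrt{T/\rho_\ell}.$$

*The total regret.* The stage of round $t$ is independent of $\bar w_t^\ell$. We add the costs of the grid, the initialization, the failure event, the rounds with $\ell=1$, and the remaining rounds. The regret is at most
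$$\frac{3d^2T}{n+1}+3d\,(T_0+1+T\rho_1)+4\sum_{\ell<L}\rho_{\ell+1}\,\mathbb E\sum_t\bar w_t^\ell.$$
The theorem follows from $T\rho_1\le2$, $\rho_{\ell+1}=2\rho_\ell$, $\sum_\ell\sqrt{\rho_\ell}=O(1)$ and $T_0=O(d\sqrt T\log^2T)$. ∎

## 5 Extensions and Discussions

### 5.1 Valuations with Arbitrary Signs

A simpler hidden family gives a bound that is insensitive to signs and loses only a polynomial factor.

**Theorem 3.** *For all $d\ge3$, all $f$ and all $T\ge d^{9d}$, we have $\mathsf R_T^{\rm iid}\ge c\,d^{-10}\|\mu\|_2\sqrt T$.*

*Proof.* Let $N=d^2$. Let $h$ give mass $1/(d+1)$ to $0$ and mass $1/(d(d+1))$ to each element of $[N]$, and put $H=h^{\otimes d}$. For every $z$ such that $S=\{i:z_i<N\}$ has at least two elements, define
$$\nu_z=\bigotimes_{i\in S}\frac{\delta_{z_i+1}-\delta_0}{d+1}\otimes\bigotimes_{i\notin S}h.$$
Then $\|\nu_z\|_H=1$, $|\nu_z|\le d^dH$, and the marginals vanish. The measure is invisible at $z'$ whenever $z_i'>z_i$ for some $i$. Its effect at $z$ is $(d+1)^{-|S|}\mu(S)$. Each $S$ arises from $d^{2|S|}$ thresholds, so
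$$\sum_z\nu_z[z]^2=\sum_{|S|\ge2}\Big(\frac d{d+1}\Big)^{2|S|}\mu(S)^2\ge e^{-2}\|\mu\|_2^2.$$
The thresholds with a given coordinate sum form a hidden family. There are at most $d^3+1$ such sums, so one family has $D\ge\|\mu\|_2/(e\sqrt{d^3+1})$. Since $\Lambda^2B^3\le d^{2d}(d^2+1)^{3d}\le d^{9d}$, Lemma 1 applies. ∎

Suppose that $f$ takes values in $\frac1d\mathbb Z$, as do all Boolean valuations and all matroid rank functions divided by $d$. Then $\|\mu\|_2^2\ge\|\mu\|_1/d$. By Theorems 2 and 3, a class of such valuations admits regret $\mathrm{poly}(d,\log T)\sqrt T$ **if and only if** $\|\mu\|_1$ is polynomially bounded on the class.

### 5.2 Many Items and Short Horizons

The rate $T^{2/3}$ arises in [HZW20] for abstract contextual bandits, and interval splitting avoids it for a single item. With slightly more than logarithmically many items, it returns.

**Theorem 4.** *Take $f(W)=\mathbb 1(W=[d])$ with winning-bid feedback, or $f(W)=\mathbb 1(W\ne\emptyset)$ with minimum-bid-to-win feedback. For $d\ge3$, $2\le k\le d$ and $T\ge1$,*
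$$\mathsf R_T^{\rm iid}\ge c\,d^{-4}2^{-k}\min\Big\{\sqrt{\tbinom dkT},\ T^{2/3}\Big\}.$$
*If $d/\log T\to\infty$ and $d=T^{o(1)}$, both minimax regrets are $T^{2/3+o(1)}$. Exchanging the feedback rule reduces them to at most $T^{1/2+o(1)}$.*

*Proof.* In both cases $|\mu(S)|=1$ for all nonempty $S$. We use parity perturbations as in [SJR16]. Take $N=1$ and uniform $H$. For $|S|=k$, let $z^S$ be the indicator vector of $[d]\setminus S$, and put
$$\nu_S(x)=H(x)\prod_{i\in S}(2x_i-1).$$
This measure is invisible at any threshold that equals $1$ somewhere on $S$, and $|\nu_S[z^S]|=2^{-k}$. Any $B=\min\{\binom dk,\lfloor T^{1/3}\rfloor\}$ of these pairs form a hidden family with $\Lambda=1$ and $D=2^{-k}\sqrt B$. Lemma 1 gives the first claim.

In the asymptotic regime, take $k=\lceil\log T/\log(d/\log T)\rceil$. Then $k\to\infty$ and $k=o(\log T)$, and eventually $\binom dk\ge(d/k)^k\ge T$. The upper bounds follow from Remark 1 and Theorem 2. ∎

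### 5.3 Concluding Remarks and Open Problems

For sign-regular valuations, interval splitting followed by plain inclusion–exclusion attains the optimal exponential rate. The best disclosure rule depends on the bidder. Coverage valuations favor disclosure to losers, and positive hypergraph valuations favor disclosure to winners.

Three questions remain. For general signs, our bounds leave a gap between $\max\{\|\mu\|_2,\|\mu\|_{\rm sym}\}$ and $\|\mu\|_1$. For sign-regular valuations, we do not know whether the loss $e^{\varepsilon d}$ can be made polynomial. Finally, our lower bounds rely on private values that vary between rounds, and the rate for a bidder whose values never change may be smaller.

## Appendix A: Auxiliary Lemmas

**Lemma 6 (Bernstein's inequality [BLM13]).** *Let $Y_s\in[0,a]$ be independent, with $\sum_s\mathbb EY_s^2\le V$. With probability at least $1-2e^{-\iota}$,*
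$$\Big|\sum_s(Y_s-\mathbb EY_s)\Big|\le\sqrt{2\iota V}+2a\iota/3.$$

**Lemma 7 ([Mau03]).** *Let $Z_s\ge0$ be independent and square-integrable. With probability at least $1-e^{-\iota}$,*
$$\sum_sZ_s\ge\sum_s\mathbb EZ_s-\Big(2\iota\sum_s\mathbb EZ_s^2\Big)^{1/2}.$$

## Appendix B: Proofs of Main Lemmas

### B.1 Proof of Lemma 2

Let $\phi_i=f([d])-f([d]\setminus\{i\})\in[0,1]$ and $\lambda_i=(\phi_i+1/2)/d$. Since $d\ge3$, we have $1/(2d)\le\lambda_i\le1/2$. Level $u_i$ of item $i$ is the price $\lambda_iu_i/n$. To sample from $Q$, choose one item uniformly, give it a uniform level in $[n]$, and give all other items level zero.

Under $Q$, the bid with levels $u$ loses item $i$ with probability $(1-u_i/n)/d$, and never loses two items. Its expected payoff is
$$f([d])+\sum_i\Big[\Big(v_i-\frac{\lambda_iu_i}n\Big)\Big(1-\frac{1-u_i/n}d\Big)-\phi_i\frac{1-u_i/n}d\Big].$$
For $\theta\in[0,n]^d$, set $v_i=1/2+\lambda_i(2\theta_i/n-1)\in[0,1]$. Using $\phi_i=d\lambda_i-1/2$, the payoff becomes
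$$\mathrm{const}(\theta)-\sum_i\kappa_i(u_i-\theta_i)^2,\qquad\kappa_i=\frac{\lambda_i}{dn^2}\ge\kappa:=\frac1{2d^2n^2}.$$
A mixture component of weight $\eta$ contributes at most $3d\eta=\kappa/4$ in absolute value to any payoff difference.

Write the two bids as $u$ and $u+e_i$, and take $\theta=u+\tau e_i$ with $\tau\in[1/4,3/4]$. Under $Q$, their payoff difference is $\kappa_i(1-2\tau)$. Under $(1-\eta)Q+\eta H$, it is therefore positive at $\tau=1/4$ and negative at $\tau=3/4$. Continuity gives a $\tau$ satisfying (a).

Let $u'$ be any other grid bid. Compare it with $u$ if $u_i'\le u_i$, and with $u+e_i$ otherwise. Under $Q$ it is worse by at least $\kappa$. Under any of the mixtures it is worse by at least $(1-\eta)\kappa-\kappa/4\ge\eta$, which proves (b). ∎

### B.2 Proof of Lemma 4

Whenever $\chi_S(b,m)=1$, the bids $b^\circ$ ensure $n_S(m)\ge n$. So the $Y_s$ are independent and lie in $[0,1/n]$. Summing under the integral gives
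$$\sum_s\mathbb EY_s=\mathbb E\chi_S(b,m),\qquad\sum_s\mathbb EY_s^2=V:=V_S(b).$$
Apply Lemma 7 to $Z_s=Y_s^2$, using $\sum_s\mathbb EY_s^4\le V/n^2$. With probability at least $1-e^{-\iota}$,
$$\widehat V_S(b)\ge V-\sqrt{2\iota V}/n\ge V/2-\iota/n^2.$$
On this event $\sqrt{2\iota V}\le2\sqrt{\iota\widehat V_S(b)}+2\iota/n$. Lemma 6 with $a=1/n$ completes the proof. ∎

### B.3 Proof of Lemma 5

Fix $b$, round it down to $\tilde b\in\mathcal B$, and draw a fresh $m$. If the two bids win the same set, then $\tilde b$ earns at least as much as $b$. Otherwise $\tilde b_i<m_i\le b_i$ for some $i$. In that case $m_i$ is the unique largest among those of the $n+1$ samples of coordinate $i$ that do not exceed $b_i$. By exchangeability, this has probability at most $1/(n+1)$. A union bound over $i$ shows that rounding loses at most $3d\cdot d/(n+1)$ in expectation. Take the supremum over $b$. ∎

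## Appendix C: Möbius Norms of the Examples

For symmetric $f$, the coefficient $\mu(S)$ depends only on $|S|$, so $f$ is sign-regular.

Coverage valuations are nonnegative combinations of the functions $\mathbb 1(W\cap A\ne\emptyset)$. Positive hypergraph valuations are nonnegative combinations of the functions $\mathbb 1(A\subseteq W)$. Up to an additive constant, each such function is either $\pm\mathbb 1(A\subseteq E)$ or
$$\pm\mathbb 1(A\cap E=\emptyset)=\pm\sum_{S\subseteq A\cap E}(-1)^{|S|}.$$
The form and the sign depend only on the class and the feedback rule, so both classes are sign-regular. Taking $A=[d]$ gives $\|\mu\|_1=1$ in the first form and $\|\mu\|_1=2^d-d-1$ in the second.

Now let $f(W)=\min\{|W|,k\}/k$ with $1\le k<d$, under minimum-bid-to-win feedback. The second forward difference of $s\mapsto\min\{s,k\}$ is $-\mathbb 1(s=k-1)$. Hence, for $|S|=s\ge2$,
$$k\,|\mu(S)|=\binom{s-2}{k-1}=\binom sk\frac{k(s-k)}{s(s-1)}.$$
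The last fraction lies in $[1/d,1]$ when $s>k$. Since $\sum_{s>k}\binom ds\binom sk=\binom dk(2^{d-k}-1)$, the norm is $\binom dk2^{d-k}$ up to a polynomial factor. Under winning-bid feedback, the identity $\min\{d-s,k\}=k-s+\min\{s,d-k\}$ gives $\binom dk2^k$ in the same way.

Finally, every $f$ has $|\mu(S)|\le2^{|S|}$, so $\|\mu\|_1\le3^d$. This is attained up to a polynomial factor by $k=\lfloor2d/3\rfloor$ under winning-bid feedback, and by $k=\lceil d/3\rceil$ under the other rule.
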